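# Efficient Nearly-Fair Division with Capacity Constraints for Any Number of Agents of Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of categorized indivisible items among agents with additive utilities, when each agent may receive only a limited number of items from each category. For two agents, Shoshan, Hazon and Segal-Halevi compute in $O(m^4)$ time a Pareto-optimal allocation that is envy-free up to one good and one chore. We extend their theorem to any number of agents of two *types* (utility functions), and reduce the running time to $O(m^2\log^2 m)$. Our allocation is envy-free up to the replacement of one item. This gives their guarantee for two agents, and EF1 for any number of agents when all items are goods or all items are chores.

For $T$ types with at least $\nu$ agents each, and only goods or only chores, we prove the existence of a Pareto-optimal allocation that is envy-free up to $O(1+\sqrt T/\nu)$ items. Two items suffice when $T=3$, or when $\nu$ is at least a constant times $\sqrt T$. All our allocations maximize a positively weighted sum of utilities. For such allocations, one item does not always suffice with three types, however large $\nu$ is.

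## 1 Introduction

When indivisible items are divided among people, the division is usually expected to be both fair and efficient. The items may be *goods*, *chores*, or a mixture of the two. They often belong to *categories*, each with a *capacity* that limits how many of its items one person may get. For example, a hospital ward may divide night shifts, weekend shifts and training slots among its staff, with a limit on each.

Shoshan, Hazon and Segal-Halevi [17] solved this problem for two agents. Their algorithm returns an allocation that is *$w$-maximal*, meaning that it maximizes a positively weighted sum of utilities, and is therefore Pareto-optimal (PO). The allocation is also envy-free up to one good and one chore of the same category (EF[1,1]). They asked whether the result extends to more agents, and to agents with different capacities.

A ward has more than two workers, but their preferences may be described by a few profiles, such as "junior" and "senior". We say that agents with the same utility function have the same *type*. We bound the envy in terms of the types, with no dependence on the total number of agents or on the number of categories. Below, EF$r$ means envy-freeness up to the removal of $r$ items.

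1. **Two types (Theorems 4.6 and 4.7).** For any number of agents of two types, with additive utilities of arbitrary signs, we compute a $w$-maximal allocation in which envy is eliminated by replacing one item within its category. For two agents, the allocation is EF[1,1]. For only goods or only chores, it is EF1. The running time is $O(m^2\log^2m)$, compared with $O(m^4)$ in [17]. In both bounds, $m$ counts the items after padding with dummies.

2. **Any number of types (Theorem 5.5).** Suppose that all items are goods or all are chores, and that there are $T\ge2$ types with at least $\nu$ agents each. Then there exists a $w$-maximal EF$r$ allocation, where
$$r=1+\Big\lceil \frac{\Delta-1}{\nu}\Big\rceil,\qquad \Delta=\min\{T-1,\ \lceil K\sqrt T\rceil\},\tag{1}$$
and $K$ is an absolute constant. In particular, $r\le 2$ when $T=3$ or $\nu\ge K\sqrt T$. For goods, the result also holds with type-dependent capacities, if envy is measured on feasible subsets (Corollary 5.6).

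3. **Tightness (Theorem A.1).** For every $\nu$, there is a goods instance with three types, of $\nu$ agents each, in which no $w$-maximal allocation is EF1. Thus, for $w$-maximal allocations of goods, the first result cannot be extended to three types, and EF2 in the second cannot be improved to EF1.

Both positive results first split the items among the types, and then divide each type's share among its agents. The difficulty is that dividing each share as evenly as possible need not prevent envy *between* types. For two types, we temporarily understate the price of one item, and tune the understated price until both types meet a common budget. For many types, we use a fixed point that equalizes deliberately pessimistic budgets. We then round it, and spread the rounding error of each type over its agents.

## 2 Related Work

### 2.1 Mixtures of Goods and Chores

Even without constraints, a mixed instance with three agents may have no $w$-maximal EF1 allocation, as shown by Mackenzie and Suzuki [11]. This can happen with only two types (Proposition A.2), so the fairness notion of [17] must be adapted when there are more agents. One of our two adaptations is a categorized version of the introspective envy-freeness of Barman and Verma [3].

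### 2.2 Constraints

Biswas and Barman [4] compute EF1 allocations of goods under capacity constraints, without an efficiency guarantee. Dror, Feldman and Segal-Halevi [8] study agents with different capacities, and we use their notion of feasible envy.

### 2.3 Efficiency and Fairness

Apart from [17], the closest work is that of Kawase and Mahara [10]. They compute a $w$-maximal EF1 allocation for two types, when there are only goods and a single category. Theorem 4.6 generalizes both this result and that of [17].

For arbitrary agents, Igarashi and Meunier [9] obtain a PO allocation and a set of $\min\{k+1,n\}(n-1)$ items whose reallocation can make any given agent non-envious. Here $n$ is the number of agents and $k$ is the number of categories. Cookson, Ebadian and Shah [6] obtain PO with a multiplicative relaxation of EF1. A preprint of Cookson, Shah and Verma [7] uses an interlacing property of prices to obtain PO with envy-freeness up to one good per category.

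| Paper | Agents | Items | Categories | Fairness attained with PO |
|---|---|---|---|---|
| [17] | 2 | mixed | any | EF[1,1] |
| [10] | 2 types | goods | 1 | EF1 |
| [9] | any | mixed | any | reallocating $\min\{k+1,n\}(n-1)$ items |
| [6] | any | goods | any | $\frac12$-EF1 |
| [7] | any | goods | any | one good per category |
| **Thm. 4.6** | **2 types** | **mixed** | **any** | **one replacement** |
| **Thm. 5.5** | **$T$ types** | **goods or chores** | **any** | **EF$r$, with $r$ as in (1)** |

### 2.4 Techniques

We scan the weights as in [17, 10], and certify fairness by prices as in [2, 10]. The procedure Deal below is the algorithm of [4] for identical agents, and we combine it with Megiddo's parametric search [14]. Fixed points in the space of weights, together with perturbations, were used in [9, 12]. Section 5 also uses a division by blocks in the spirit of [5], pipage rounding [1], and partial coloring [18, 15]. Discrepancy bounds were applied to fair division in [13].

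## 3 Notations

There are $n$ agents and a set $M$ of items, partitioned into categories $C_1,\dots,C_k$. Category $C_c$ has an integer capacity $s_c\ge1$, with $|C_c|\le ns_c$. The agents are partitioned into $T\ge 2$ types. The $n_t\geq 1$ agents of type $t$ share an additive utility function $u_t$, and we also write $u_i$ for the utility function of agent $i$. In a *goods instance* all utilities are non-negative. In a *chores instance* they are all non-positive.

An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $M$. It is *feasible* if $|A_i\cap C_c|\le s_c$ for all $i,c$. A feasible allocation is *$w$-maximal* if it maximizes $\sum_i w_iu_i(A_i)$ among feasible allocations. Weights are always strictly positive, so a $w$-maximal allocation is PO.

**Definition 3.1.** An allocation is *EF$r$* if for all $i,j$ there is a set $G$ of at most $r$ items with $u_i(A_i\setminus G)\ge u_i(A_j\setminus G)$. It is *EF[1,1]* if for all $i,j$ this inequality holds for some $G$ that lies in one category and has at most one item from each of $A_i$ and $A_j$.

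A set $B$ is a *neighbor* of $A_i$ if it respects the capacities, and is obtained from $A_i$ by deleting at most one item and adding at most one item, within a single category.

**Definition 3.2.** An allocation is

- *outer-EF1* if for all $i,j$ some neighbor $B$ of $A_j$ satisfies $u_i(A_i)\ge u_i(B)$;
- *inner-EF1* if for all $i,j$ some neighbor $B$ of $A_i$ satisfies $u_i(B)\ge u_i(A_j)$.

**Lemma 3.3.** For two agents, each of these conditions implies EF[1,1]. For any number of agents, outer-EF1 implies EF1 in a goods instance, and inner-EF1 implies EF1 in a chores instance.

*Proof.* With two agents, an item added to one agent's set belongs to the other agent. Moving its utility to the other side of the inequality gives EF[1,1]. For goods, use $u_i(B)\ge u_i(A_j\cap B)$. For chores, use $u_i(A_i\cap B)\ge u_i(B)$. ∎

## 4 Finding a PO and Nearly-Fair Division for Two Types

Sections 4.1–4.3 apply to any number of types.

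### 4.1 Preprocessing

Following [17], we add dummy items of utility zero until $|C_c|=ns_c$ for all $c$. From now on $m=|M|$ includes the dummies, so $m\ge nk$. A *bundle* is a set with exactly $s_c$ items from each $C_c$. Deleting the dummies at the end preserves $w$-maximality and all the fairness notions above.

### 4.2 Maximizing a Weighted Sum of Utilities

A *split* is a partition $S=(S_1,\dots,S_T)$ of $M$ with $|S_t\cap C_c|=n_ts_c$ for all $t,c$. A feasible allocation *refines* $S$ if the agents of each type $t$ together receive $S_t$. All agents of type $t$ will have the same weight $w_t$.

Given weights $w$ and prices $p:M\to\mathbb R$, define
$$\alpha_{t,c}=\max_{o\in C_c}\big(w_tu_t(o)-p(o)\big),\qquad a_t=\sum_c s_c\alpha_{t,c}.$$
An item that attains this maximum is *tight* for $t$. The pair $(w,p)$ *supports* $S$ if, for every $t$, all items of $S_t$ are tight for $t$. Every bundle $B$ satisfies
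$$w_tu_t(B)\le p(B)+a_t,\quad\text{with equality if all items of $B$ are tight for } t.\tag{2}$$

**Proposition 4.1.**

(a) If $(w,p)$ supports $S$, then every refinement of $S$ is $w$-maximal.

(b) If $B,B'$ are bundles, all items of $B$ are tight for $t$, and $p(B)\ge p(B')$, then $u_t(B)\ge u_t(B')$.

*Proof.* Summing (2) over the agents bounds the weighted sum of any feasible allocation by $p(M)+\sum_tn_ta_t$. Refinements of $S$ attain this bound, which gives (a). For (b), apply (2) to $B$ and to $B'$. ∎

### 4.3 Dividing the Share of One Type

Let $Z$ contain $\ell s_c$ items of each category $C_c$, and let $q:Z\to\mathbb R$. The *load* of an agent is the sum of $q$ over her items.

The procedure $\mathrm{Deal}(Z,q)$ divides $Z$ among $\ell$ agents as follows. For $c=1,\dots,k$, it orders the agents by non-decreasing current load. It then deals them the items of $Z\cap C_c$ cyclically, in non-increasing order of $q$. A *run* is an execution with any choice of tie-breaking. It takes $O(m\log m)$ time.

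**Lemma 4.2.**

(a) After a run, for any two agents $i,j$, either $q(A_j)\le q(A_i)$, or there are $g\in A_j$ and $o\in A_i$ of the same category with $q(A_j)-q(g)+q(o)\le q(A_i)$.

(b) The smallest final load, $\mathrm{lo}(Z,q)$, and the largest, $\mathrm{hi}(Z,q)$, do not depend on the tie-breaking. Both are non-decreasing in each $q(o)$.

(c) The possible outcomes do not change if $q$ is multiplied by a non-zero constant, or shifted by a constant on each category.

*Proof.* (a) We use induction on the categories. If $i$ precedes $j$ in the current category, then $q(A_j)-q(A_i)$ does not increase. If $j$ precedes $i$, then this difference was at most $0$ before the category. Each new item of $j$, except her first, is worth at most the preceding item of $i$. Hence the difference grows by at most $q(g)-q(o)$, where $g$ is the first new item of $j$ and $o$ is the last new item of $i$.

(b) In each category, the amount dealt to a given position is a fixed sum of order statistics of $q$. The new sorted load vector is obtained by adding these amounts to the old sorted load vector and sorting. These operations are monotone and independent of the tie-breaking.

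(c) All agents receive equally many items of each category, so positive scaling and shifts preserve all comparisons. For negation, reverse both the order of the agents and the order of the items. The number of items is a multiple of $\ell$, so each agent receives the same items as before. ∎

The next lemma is the key to the algorithm. It shows that a share can be divided to fit any budget that one exchange skips over.

**Lemma 4.3.** Let $e\in Z$ and $e'\notin Z$ be in the same category, let $Z'=Z-e+e'$, and let $q$ be defined on $Z+e'$. Suppose that
$$\mathrm{lo}(Z',q)\le\tau<\mathrm{lo}(Z,q).$$
In $O(m^2\log^2m)$ time, we can divide $Z$ into bundles $A_1,\dots,A_\ell$ such that each $A_j$ has a neighboring bundle $B_j\subseteq Z+e'$ with
$$q(B_j)\le\tau\le q(A_j).\tag{3}$$

*Proof.* Let $q_\theta$ agree with $q$ except that $q_\theta(e)=\theta$, and put $f(\theta)=\mathrm{lo}(Z,q_\theta)$. Then $f(q(e'))\le\tau<f(q(e))$. By Lemma 4.2(b), $q(e')<q(e)$.

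We simulate $\mathrm{Deal}(Z,q_\theta)$ without fixing $\theta$. We keep an interval $[\theta_1,\theta_2]$, initially $[q(e'),q(e)]$, with $f(\theta_1)\le\tau<f(\theta_2)$. Every comparison asks for the sign of an affine function of $\theta$. If this function changes sign inside the interval, we evaluate $f$ at its root by an ordinary run, and move the appropriate endpoint to the root. The sign is then constant on the open interval, and the simulation continues.

There are $O(m\log m)$ comparisons, each costing $O(m\log m)$ time. We end with one run that is valid throughout $(\theta_1,\theta_2)$. Validity is a system of weak inequalities, so the run is also valid at both endpoints. Let $A_1,\dots,A_\ell$ be its outcome, and let $j^*$ be the holder of $e$.

The loads of the other agents do not depend on $\theta$, and are at least $f(\theta_2)>\tau$. Therefore the load of $j^*$ is at most $\tau$ at $\theta_1$, and exceeds $\tau$ at $\theta_2$. Fix $\theta$ in the interval with $q_\theta(A_{j^*})=\tau$. Since $\theta\le q(e)$, we have $q(A_j)\ge\tau$ for all $j$.

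Since $q(e')\le\theta$, we can take $B_{j^*}=A_{j^*}-e+e'$. For $j\ne j^*$, Lemma 4.2(a) gives $g\in A_j$ and $o\in A_{j^*}$ of the same category with $q_\theta(A_j-g+o)\le\tau$. Take $B_j=A_j-g+o$ if $o\ne e$, and $B_j=A_j-g+e'$ if $o=e$. ∎

### 4.4 Algorithm for Two Types

Now let $T=2$.

**Lemma 4.4.** There is a sequence of splits $S^0,\dots,S^L$, with $1\le L=O(m^3)$, such that:

(a) Every two consecutive splits are equal or differ by one exchange within a category, and are supported by a common pair $(w,p)$.

(b) In each category, type 1 weakly prefers every item of $S^0_1$ to every item of $S^0_2$, and type 2 weakly prefers every item of $S^L_2$ to every item of $S^L_1$.

After $O(m^2\log m)$ preparation time, any split in the sequence, and any of the pairs $(w,p)$, can be computed in $O(m\log m)$ time.

*Proof.* For $w=(1,\gamma)$, define the *score* of $o$ as $u_1(o)-\gamma u_2(o)$. Let $\kappa_c$ be the $(n_1s_c)$-th highest score in $C_c$, and set
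$$p(o)=\max\{u_1(o)-\kappa_c,\ \gamma u_2(o)\}\qquad(o\in C_c).$$
Items with score at least $\kappa_c$ are tight for type 1, and items with score at most $\kappa_c$ are tight for type 2. So $(w,p)$ supports every split that gives type 1 a highest-scoring set in each category.

The scores are lines in $\gamma$. Sort the $O(m^2)$ positive values of $\gamma$ at which distinct lines cross. They divide $(0,\infty)$ into open intervals, in each of which the order of the scores is fixed. Take one split for each interval, breaking ties between identical lines by index. Letting $\gamma\to0$ and $\gamma\to\infty$ gives (b).

The splits of two adjacent intervals are both highest-scoring at the common endpoint. At this endpoint, all items of $C_c$ on which they differ have score $\kappa_c$. We can therefore pass from one to the other by single exchanges, through splits supported by the same pair. We repeat splits so that every such passage has exactly $m$ steps, which lets us access the sequence by index. If there is only one interval, we list its split twice. ∎

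Fix the desired condition, outer-EF1 or inner-EF1. For a split $S$, let $A(S)$ be the allocation obtained by running $\mathrm{Deal}(S_t,u_t)$ for $t=1,2$, with a fixed tie-breaking rule. Type $t$ is *content* in $A(S)$ if the desired condition holds for every $i$ of type $t$ and every $j$.

If $(w,p)$ supports $S$, then $p=w_tu_t-\alpha_{t,c}$ on $S_t\cap C_c$. By Lemma 4.2(c), the division of $S_t$ in $A(S)$ is then also an outcome of $\mathrm{Deal}(S_t,p)$ and of $\mathrm{Deal}(S_t,-p)$.

**Lemma 4.5.** Suppose that $(w,p)$ supports $S$. For outer-EF1, any type that maximizes $\mathrm{lo}(S_t,p)$ is content in $A(S)$. For inner-EF1, any type that maximizes $\mathrm{hi}(S_t,p)$ is content.

*Proof.* Let $i$ belong to a maximizing type $t$, and let $j$ be any agent. In the outer case, apply Lemma 4.2(a) to $A_j$ and the cheapest bundle of $j$'s type. It gives a neighboring bundle $B$ of $A_j$ with $p(B)\le \mathrm{lo}(S_t,p)\le p(A_i)$. In the inner case, it gives a neighboring bundle $B\subseteq S_t$ of $A_i$ with $p(B)\ge\mathrm{hi}(S_t,p)\ge p(A_j)$. In both cases the claim follows from Proposition 4.1(b). ∎

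**Algorithm 1.**

1. By binary search, find consecutive splits $S,S'$ in the sequence such that type 1 is content in $A(S)$ and type 2 is content in $A(S')$.
2. If both types are content in $A(S)$ or in $A(S')$, return that allocation.
3. Let $(w,p)$ support both $S$ and $S'$. Put $q=p$ for outer-EF1, and $q=-p$ for inner-EF1.
4. Let $\tau$ be the larger of $\min_t\mathrm{lo}(S_t,q)$ and $\min_t\mathrm{lo}(S'_t,q)$. Rename the splits and the types so that $\tau=\mathrm{lo}(S_2,q)\le \mathrm{lo}(S_1,q)$.
5. Divide $S_2$ as in $A(S)$. Divide $S_1$ by Lemma 4.3, with $Z=S_1$ and $Z'=S'_1$. Return the result.

**Theorem 4.6.** For any number of agents of two types, with additive utilities of arbitrary signs, Algorithm 1 returns a feasible $w$-maximal, and hence PO, allocation. The allocation is outer-EF1 or inner-EF1, whichever is chosen in advance. In particular, the algorithm finds a PO and EF[1,1] allocation when $n=2$, and a PO and EF1 allocation in every goods instance and every chores instance with two types.

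*Proof.* In $A(S^0)$, agents of type 1 do not envy agents of type 2, by Lemma 4.4(b). They satisfy both conditions toward each other, by Lemma 4.2(a). So type 1 is content in $A(S^0)$, and similarly type 2 is content in $A(S^L)$. By Lemma 4.5, some type is content at every index. Hence the binary search succeeds.

The output refines a supported split, so it is $w$-maximal by Proposition 4.1(a). It remains to consider the case in which step 2 does not return.

In this case, only type 1 is content in $A(S)$ and only type 2 is content in $A(S')$. In particular, $S\ne S'$. By Lemma 4.5 and the identity $\mathrm{lo}(Z,-p)=-\mathrm{hi}(Z,p)$, the two differences
$$\mathrm{lo}(S_1,q)-\mathrm{lo}(S_2,q)\qquad\text{and}\qquad \mathrm{lo}(S'_1,q)-\mathrm{lo}(S'_2,q)$$
are non-zero and have opposite signs. After the renaming in step 4, we therefore have
$$\mathrm{lo}(S'_1,q)\le\tau<\mathrm{lo}(S_1,q).$$

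So Lemma 4.3 applies, and gives (3) for every agent of type 1, with $B_j\subseteq S_1\cup S'_1$. Since $\tau=\mathrm{lo}(S_2,q)$, Lemma 4.2(a) gives (3) for every agent of type 2, with $B_j\subseteq S_2$. For every agent $j$, all items of $A_j$ and $B_j$ are tight for her type.

If $q=p$, then $p(B_j)\le\tau\le p(A_i)$ for all $i,j$. If $q=-p$, then $p(A_j)\le-\tau\le p(B_i)$ for all $i,j$. Proposition 4.1(b) gives outer-EF1 and inner-EF1, respectively. The last sentence of the theorem follows from Lemma 3.3. ∎

**Theorem 4.7.** Algorithm 1 uses $O(m^2\log^2m)$ arithmetic operations and comparisons.

*Proof.* The preparation takes $O(m^2\log m)$ time, and the binary search makes $O(\log m)$ probes. The best and worst neighbors of a bundle, for a given type, can be found in $O(m)$ time. So a probe takes $O(m\log m+nm)=O(m^2)$ time. Lemma 4.3 is applied at most once. ∎

## 5 Any Number of Types

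A *fractional split* is a matrix $x\ge0$ with $\sum_tx_{t,o}=1$ for every item $o$, and $\sum_{o\in C_c}x_{t,o}=n_ts_c$ for all $t,c$. Splits are the integral fractional splits. Let $X$ be the polytope of fractional splits, and let $X(w)$ be the set of maximizers of $\sum_{t,o}w_tu_t(o)x_{t,o}$ over $X$.

### 5.1 Continuous Prices

The following is a form of a standard duality argument; compare [10, Lemma 1].

**Lemma 5.1.** There are prices $p=p_w\ge0$, continuous in $w>0$, such that every category contains an item of price $0$, and a fractional split $x$ lies in $X(w)$ if and only if $o$ is tight for $t$ whenever $x_{t,o}>0$.

*Proof.* Let $S$ maximize the weighted sum among splits. The pair $(w,p)$ supports $S$ exactly when
$$p(o')\ge p(o)+w_t\big(u_t(o')-u_t(o)\big)$$
for all $t$, all $o\in S_t$, and all $o'$ in the category of $o$. Regard the last term as the length of an arc $o\to o'$. The length of a cycle is the change in the weighted sum when the owner of each of its items trades it for the next one. Hence no cycle has positive length.

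The system therefore has a least non-negative solution, in which $p(o')$ is the largest length of a simple, possibly empty, path ending at $o'$. By minimality, every category has an item of price $0$.

For any prices, the weighted sum of any $x\in X$ is at most $p(M)+\sum_tn_ta_t$, with equality exactly when $x$ uses only tight pairs. This proves the characterization of $X(w)$. It also shows that all optimal splits have the same supporting prices, so $p_w$ does not depend on the choice of $S$.

The path formula is continuous on the relatively closed set of weights for which $S$ is optimal. Finitely many such sets cover all weights, so $p_w$ is continuous. ∎

### 5.2 Rounding

For $x\in X$, let $F(x)$ be the bipartite graph with an edge between the node $(t,c)$ and the item $o\in C_c$ whenever $0<x_{t,o}<1$. Let $d(x)$ be its cycle rank, that is, the number of edges outside a spanning forest.

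**Lemma 5.2.** For almost every utility profile $u\in\mathbb R^{Tm}$, we have $d(x)\le T-1$ for all $w>0$ and all $x\in X(w)$.

*Proof.* Suppose that $d(x)\ge T$, and choose $T$ fundamental cycles of a spanning forest of $F(x)$. Each has a private edge, which lies on none of the others. We can move $x$ slightly in both directions along each cycle, by alternately adding and subtracting the same amount. By optimality, the alternating sum of the values $w_tu_t(o)$ on each cycle is zero.

These equations express the $T$ utilities on the private edges as smooth functions of the other $Tm-T$ utilities and the $T-1$ ratios $w_t/w_1$. Thus $u$ lies in a smooth image of an open subset of $\mathbb R^{Tm-1}$, which has measure zero. There are finitely many choices of cycles and private edges. ∎

We call the profiles in Lemma 5.2 *generic*. The next lemma is proved in Appendix B. It determines the constant $K$ in (1).

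**Lemma 5.3.** There is an absolute constant $K>0$ for which the following holds. Let $x\in X$ satisfy $d(x)\le T-1$, and fix a linear order of $M$ for each type. Then there is a split $S$ such that $x_{t,o}>0$ whenever $o\in S_t$, and
$$\Big|\,|S_t\cap P|-\sum_{o\in P}x_{t,o}\Big|\le\Delta/2$$
for every type $t$ and every prefix $P$ of its order.

The following lemma spreads this error over the agents of a type.

**Lemma 5.4.** Let $Z$ contain $\ell s_c$ items of each category $C_c$, and fix a linear order of $Z$. Then $Z$ can be divided into $\ell$ bundles, each of which contains $\lfloor |P|/\ell\rfloor$ or $\lceil |P|/\ell\rceil$ items of every prefix $P$.

*Proof.* Cut each $Z\cap C_c$ into $s_c$ groups of size $\ell$. Separately, cut the order into consecutive blocks of size $\ell$. View each item as an edge between its group and its block. This gives an $\ell$-regular bipartite multigraph, which decomposes into $\ell$ perfect matchings by Kőnig's theorem. Each matching is a bundle with exactly one item from each block. ∎

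### 5.3 Finding a Fair Allocation

**Theorem 5.5.** Every goods instance, and every chores instance, with $T\ge 2$ types and at least $\nu$ agents of each type has a feasible $w$-maximal, and hence PO, allocation that is EF$r$, with $r$ as in (1).

*Proof.* Let $U=1+\max_{t,o}|u_t(o)|$ and $\varepsilon=1/(2mU)$. Choose $R>1$ such that every positive difference $u_t(Y)-u_t(Y')$, for $Y,Y'\subseteq M$, exceeds $1/R$.

Keeping these constants fixed, we first work with a generic profile that has the same sign as the given one and is bounded by $U$ in absolute value. In Steps 1–4, $u$ denotes this profile and $p=p_w$. Every category has an item of price zero, so $\alpha_{t,c}\ge0$ for goods, and $\alpha_{t,c}\ge-w_tU$ for chores.

**Step 1: budgets.** Define non-negative *heights* by $h_t(o)=p(o)$ for goods, and $h_t(o)=-w_tu_t(o)$ for chores. Let $\varphi_t:\mathbb R\to\mathbb R$ be the piecewise-linear interpolation of the function $z\mapsto\max\{0,\lfloor z/n_t\rfloor\}$ on the integers. It is continuous and non-decreasing. Put
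$$\sigma_t(x,\theta)=\sum_{o:\,h_t(o)>\theta}x_{t,o},\qquad \Phi_t=\int_0^\infty\varphi_t\big(\sigma_t(x,\theta)-\Delta/2\big)\,d\theta.$$
The *budget* of type $t$ is $\tau_t=\Phi_t$ for goods, and $\tau_t=-a_t-\Phi_t$ for chores.

The budgets are continuous in $(w,x)\in[\varepsilon,R]^T\times X$. Indeed, along a convergent sequence the integrands are uniformly bounded, vanish outside a common bounded interval, and converge for all but finitely many $\theta$.

If $x\in X(w)$ and $w_t=\varepsilon$, then $\tau_t\le1/2$. For goods, every item with $x_{t,o}>0$ is tight, so its price is at most $\varepsilon U$, and $\Phi_t\le m\varepsilon U$. For chores, $\tau_t\le-a_t\le m\varepsilon U$.

**Step 2: a fixed point.** Let $w'_t$ be the point of $[\varepsilon,R]$ nearest to $w_t+1-\tau_t(w,x)$. The correspondence $(w,x)\mapsto\{w'\}\times X(w)$ on $[\varepsilon,R]^T\times X$ has a closed graph and non-empty convex values. By Kakutani's theorem, it has a fixed point $(w,x)$.

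At this point, $\tau_t>1$ would force $w_t=\varepsilon$, contradicting Step 1. Also, $\tau_t<1$ forces $w_t=R$. So for every $t$,
$$\tau_t\le1,\qquad\text{and}\qquad \tau_t=1\ \text{ or }\ w_t=R.\tag{4}$$

**Step 3: an integral allocation.** For each type $t$, order the items by non-increasing $h_t$. By Lemmas 5.2 and 5.3, round $x$ to a split $S$. This split uses only tight pairs. Divide each $S_t$ by Lemma 5.4. The resulting allocation $A$ is $w$-maximal by Proposition 4.1(a).

Let $G_j$ consist of the $r$ highest items of $A_j$ in the order of $j$'s type, or all of $A_j$ if it has fewer items. We claim that every agent $j$ of type $t$ satisfies
$$h_t(A_j\setminus G_j)\le\Phi_t\le h_t(A_j).\tag{5}$$

Fix $\theta\ge0$, and let $z=\sigma_t(S,\theta)$. Lemma 5.3 gives $z-\Delta\le\sigma_t(x,\theta)-\Delta/2\le z$. By (1), $(r-1)n_t+1\ge\Delta$, so
$$\Big\lceil \frac z{n_t}\Big\rceil-r=\Big\lfloor\frac{z-(r-1)n_t-1}{n_t}\Big\rfloor\le\Big\lfloor\frac{z-\Delta}{n_t}\Big\rfloor .$$
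Since $\varphi_t$ is monotone,
$$\max\Big\{0,\Big\lceil \frac z{n_t}\Big\rceil-r\Big\}\ \le\ \varphi_t\big(\sigma_t(x,\theta)-\Delta/2\big)\ \le\ \Big\lfloor \frac z{n_t}\Big\rfloor .$$
The number of items of height above $\theta$ in $A_j\setminus G_j$ is at most the left-hand side. Their number in $A_j$ is at least the right-hand side. Integrating over $\theta$ proves (5).

**Step 4: bounding the envy.** Let $i$ have type $t$, and let $j$ have type $t'$.

For goods, we have $\tau_t\ge0$ and $\alpha_{t,c}\ge0$. By (2), (4) and (5),
$$w_tu_t(A_j\setminus G_j)\le p(A_j\setminus G_j)+a_t\le1+a_t,\qquad w_tu_t(A_i)=p(A_i)+a_t\ge\tau_t+a_t.\tag{6}$$

For chores, (2) and (5) give $0\le p(A_j)=-a_{t'}-h_{t'}(A_j)\le\tau_{t'}\le1$. In particular, all budgets are non-negative. Moreover,
$$w_tu_t(A_j)\le1+a_t,\qquad w_tu_t(A_i\setminus G_i)\ge-\Phi_t=\tau_t+a_t.$$

So after removing $G_j$ (for goods) or $G_i$ (for chores), the envy of $i$ toward $j$ is at most $(1-\tau_t)/w_t$. By (4), this is at most $1/R$.

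**Step 5: the given utilities.** By Lemma 5.2, there is a sequence of generic profiles as above that converges to the given profile. Pass to a subsequence on which $A$ and the sets $G_j$ are constant, and the weights converge in $[\varepsilon,R]^T$. For the given profile, $A$ is then $w$-maximal for the limit weights, which are positive. Every remaining envy is at most $1/R$, and hence at most $0$ by the choice of $R$. ∎

### 5.4 Different Capacities

Suppose now that each type $t$ has its own capacities $s_{t,c}\ge1$, with $\sum_tn_ts_{t,c}\ge|C_c|$. Following [8], an agent compares her items only with sets that she could legally hold.

**Corollary 5.6.** Every goods instance with type-dependent capacities has a feasible $w$-maximal allocation $A$, and sets $G_j\subseteq A_j$ of size at most $r$ as in (1), with the following property. For all $i,j$, we have $u_i(A_i)\ge u_i(Y)$ for every $Y\subseteq A_j\setminus G_j$ that respects the capacities of $i$. For two types, $r=1$.

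*Proof.* Pad $C_c$ to size $\sum_tn_ts_{t,c}$. Replace $s_c$ by $s_{t,c}$ in the definitions of splits, of $a_t$, and of the bundles of type $t$. Proposition 4.1(a), Lemmas 5.1–5.4 and Steps 1–3 never compare the capacities of different types, so they are unchanged. Since $p\ge0$ and $\alpha_{t,c}\ge0$, the first chain in (6) holds with $Y$ in place of $A_j\setminus G_j$. The rest of the proof is the same. ∎

## 6 Conclusion and Future Work

We extended the two-agent theorem of [17] to any number of agents of two types, with a faster algorithm. For $w$-maximal allocations of goods, two is the largest number of types for which EF1 can be guaranteed. With three types, or with sufficiently many agents of each type, EF2 is attainable.

### 6.1 Three or More Types

Theorem 5.5 proves existence only, and we do not give a polynomial-time algorithm for $T\ge3$. We also do not prove that its bound is tight when $r>2$. Theorem A.1 concerns $w$-maximal allocations, so it does not decide whether three agents always have an EF1 allocation that is merely PO.

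### 6.2 More General Constraints

Our proofs rely on the fact that items of one category are interchangeable for feasibility. Extending the results to general matroids, or Corollary 5.6 to chores, remains open.

## References

[1] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[2] S. Barman, S. K. Krishnamurthy, R. Vaish. Finding fair and efficient allocations. *EC*, 2018.

[3] S. Barman, P. Verma. Introspectively envy-free and efficient allocation of indivisible mixed manna. arXiv:2509.18673.

[4] A. Biswas, S. Barman. Fair division under cardinality constraints. *IJCAI*, 2018.

[5] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. *Amer. Econ. Rev.*, 2013.

[6] B. Cookson, S. Ebadian, N. Shah. Constrained fair and efficient allocations. *AAAI*, 2025.

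[7] B. Cookson, N. Shah, P. Verma. Fair and efficient balanced allocations for additive valuations. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[8] A. Dror, M. Feldman, E. Segal-Halevi. On fair division under heterogeneous matroid constraints. *JAIR*, 2023.

[9] A. Igarashi, F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260.

[10] Y. Kawase, R. Mahara. Fair and efficient balanced allocation for indivisible goods. *AAAI*, 2026. arXiv:2603.05956.

[11] S. Mackenzie, M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.

[12] R. Mahara. Existence of fair and efficient allocation of indivisible chores. *SODA*, 2026.

[13] P. Manurangsi, W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. *Theor. Comput. Sci.*, 2022.

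[14] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 1979.

[15] V. Reis, T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Struct. Algorithms*, 2023. Numbering as in arXiv:2007.05634.

[16] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

[17] H. Shoshan, N. Hazon, E. Segal-Halevi. Efficient nearly-fair division with capacity constraints. *AAMAS*, 2023. arXiv:2205.07779.

[18] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

## Appendix A: Guarantees that Cannot Be Attained

In this appendix there are no dummy items, and agents of the same type may have different weights.

**Theorem A.1.** For every $\nu\ge1$, there is a goods instance with three types of $\nu$ agents each, and three categories of capacity $1$, in which no $w$-maximal allocation is EF1.

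*Proof.* The first category has $\nu$ copies of $a^+$ and $\nu$ copies of $a^-$. The second has $\nu$ copies of $b^+$ and one copy of $b^-$. The third has $\nu$ copies of $g$. The utilities are:

| | $a^-$ | $a^+$ | $b^-$ | $b^+$ | $g$ |
|---|---|---|---|---|---|
| Type 1 | 10 | 12 | 8 | 11 | 5 |
| Type 2 | 8 | 11 | 10 | 12 | 5 |
| Type 3 | 6 | 7 | 6 | 7 | 5 |

Call the $3\nu+1$ items of the first two categories *large*. About the items $a^-$ and $b^-$, we use only that there are $\nu+1$ in total and at most $\nu$ of each. The argument is therefore symmetric under exchanging $a$ with $b$ and type 1 with type 2.

Suppose that $A$ is EF1 and $w$-maximal. If $i$ holds $o$ and $j$ holds nothing of its category, then
$$w_iu_i(o)\ge w_ju_j(o).\tag{7}$$
If instead $j$ holds an item $o'$ of that category, then
$$w_i\big(u_i(o)-u_i(o')\big)\ge w_j\big(u_j(o)-u_j(o')\big).\tag{8}$$

*The shape of $A$.* Some agent $i^*$ holds two large items. An agent with no large item would violate EF1 toward $i^*$. Hence every other agent holds exactly one large item. Since $3\nu-1>\nu$, one of these agents does not hold $g$. She would violate EF1 if $i^*$ held $g$, because $8+5>12$ and $6+5>7$. So $i^*$ does not hold $g$.

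*The holders of $g$ are exactly the agents of type 3.* Otherwise, some agent $i$ of type 1 or 2 holds $g$, and some agent $j$ of type 3 does not. By (7), $w_i\ge w_j$. If $j$ holds a large item from the category that $i$ lacks, then (7) gives $w_j>w_i$, a contradiction.

So the only large item $o$ of $j$ is in the same category as that of $i$. The other category of large items has at least two items, so some agent $y\ne i^*$ holds an item $o'$ from it. Applying (7) twice gives
$$\frac{w_j}{w_i}\ge\frac{u_y(o)}{u_j(o)}\cdot\frac{u_i(o')}{u_y(o')}.$$
This is at least $\frac43$ if $y$ has type 3, and at least $\frac43\cdot\frac45>1$ otherwise. Again we have a contradiction.

Hence $i^*$ has type 1 or 2. By symmetry, assume that she has type 1. There are three cases.

*Case 1: $i^*$ holds $a^+$ and $b^+$.* One of the $\nu+1$ copies of $a^-$ and $b^-$ is held by an agent of type 1 or 2, as her only item. Her utility is at most $10$, while she values each item of $i^*$ at $11$ or more. This violates EF1.

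*Case 2: $i^*$ holds $b^-$.* There are only $\nu-1$ other agents of type 1, so some agent $y$ of type 2 or 3 holds $b^+$. Apply (8) to the $b$-items of $y$ and $i^*$, and (7) to the $a$-item of $i^*$. For type 2, this gives $\frac32\le w_y/w_{i^*}\le\frac54$. For type 3, it gives $3\le w_y/w_{i^*}\le\frac{12}7$. Both are impossible.

*Case 3: $i^*$ holds $a^-$ and $b^+$.* No agent $j$ of type 3 holds $a^+$, since (8) and (7) would give $2\le w_j/w_{i^*}\le\frac{11}7$. So some agent $y$ of type 2 holds $a^+$. At most $\nu-1$ copies of $a^-$ are held by agents other than $i^*$, so some agent $j$ of type 3 holds a $b$-item. Applying (7) in both directions gives $\frac53\le w_j/w_y\le\frac{11}7$, which is impossible. ∎

The next proposition shows that EF[1,1] cannot replace Definition 3.2 in Theorem 4.6. A counterexample with three agents and four items appears in [11]; we give one with two types.

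**Proposition A.2.** There is a mixed instance with three agents of two types in which no $w$-maximal allocation is EF[1,1].

*Proof.* There are four items, each in its own category, so EF[1,1] coincides with EF1. Agents 1 and 2 value $o_1,\dots,o_4$ at $(20,-5,-2,-2)$. Agent 3 values them at $(20,-6,-1,-1)$.

In an EF1 allocation, the holder of $o_2$ must also hold $o_1$. Otherwise, no single removal eliminates her envy toward the holder of $o_1$. If agent 3 holds both, then (7) gives $w_3\ge w_1$ and $6w_3\le5w_1$, which is impossible.

So assume that agent 1 holds both. Then (7) gives $w_1=w_2\ge w_3$, which forces $o_3$ and $o_4$ to go to agent 3. Agent 3 now has two chores and agent 2 has nothing, which violates EF1. ∎

## Appendix B: A Complete Proof for Lemma 5.3

We use two published results. Let $\gamma_b$ denote the standard Gaussian measure on $\mathbb R^b$.

- **Gaussian correlation [16].** Closed, convex, origin-symmetric sets $V,V'$ satisfy $\gamma_b(V\cap V')\ge\gamma_b(V)\gamma_b(V')$.
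- **Partial coloring [15, Theorem 6, with parameters $\frac13,\frac13,\frac16$].** There is an absolute constant $K_0$ with the following property. Let $V\subseteq\mathbb R^b$ be convex and origin-symmetric, with $\gamma_b(V)\ge e^{-b/3}$. Let $H$ be a subspace of dimension at least $b/3$, and let $y\in[0,1]^b$. Then there is $z\in K_0V\cap H$ such that $y+z\in[0,1]^b$ and at least $b/6$ coordinates of $y+z$ are integral. (We have rescaled the cube from $[-1,1]^b$.)

We give two rounding procedures, one for each term in the definition of $\Delta$. Both change only fractional entries, so they never enlarge the support of $x$. The entries at each node of $F(x)$ have an integral sum, so no node has degree $1$.

**Error at most $(T-1)/2$.** While $F(x)$ has an edge, choose a simple cycle in it. Move along the cycle, alternately adding and subtracting the same amount, until some entry becomes integral. The step lengths in the two directions sum to at most $1$, and we take the shorter one.

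The cycle lies in one category, so for each type it changes either no entries, or two entries in opposite directions. Each prefix sum therefore changes by at most $1/2$. Each step reduces $d(x)$, so there are at most $T-1$ steps.

**Error $O(\sqrt T)$.** Partition the edges of $F(x)$ into *threads*, by joining any two edges that meet at a node of degree $2$. Each thread is a path or a cycle within one category. Let $b$ be the number of threads.

A component that is a cycle has one thread and cycle rank $1$. In any other component with edges, suppressing the nodes of degree $2$ gives a multigraph of minimum degree at least $3$, whose edges are the threads. Its cycle rank exceeds a third of its number of edges. Hence $b\le3d(x)\le3T$.

The two entries at a node of degree $2$ sum to $1$. So the entries along a thread alternate between some value and its complement. Choosing one edge from each thread, we describe the fractional entries by a vector $y\in(0,1)^b$. A change $z$ in $y$ changes each entry by plus or minus the coordinate of its thread. The changes that preserve all node sums form a subspace $H$, isomorphic to the kernel of the incidence matrix of $F(x)$. The graph is bipartite, so $\dim H=d(x)\ge b/3$.

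Put $\lambda=\sqrt{8\ln(48T/b)}$. Let $V_t$ be the set of $z\in\mathbb R^b$ that change every prefix sum of type $t$ by at most $\lambda\sqrt b$ in absolute value. It is closed, convex and origin-symmetric.

A thread has at most two edges of type $t$, since they all meet the same node $(t,c)$. List the edges of type $t$ in that type's order, and separate the first occurrences of threads from the second occurrences. The change in a prefix sum is then the sum of two partial sums, each taken from a sequence of at most $b$ distinct signed coordinates of $z$.

For a standard Gaussian $z$, Lévy's maximal inequality shows that the partial sums of one such sequence leave $[-\lambda\sqrt b/2,\lambda\sqrt b/2]$ with probability at most $4e^{-\lambda^2/8}$. Thus
$$\gamma_b(V_t)\ge1-8e^{-\lambda^2/8}=1-\frac b{6T}.$$
By Gaussian correlation, and since $b/(6T)\le 1/2$,
$$\gamma_b\Big(\bigcap_tV_t\Big)\ge\Big(1-\frac b{6T}\Big)^T\ge e^{-b/3}.$$

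Partial coloring now gives a new fractional split in which at least $b/6$ threads have become integral. Every prefix sum changes by at most $K_0\sqrt{8b\ln(48T/b)}$. The new threads are unions of surviving old threads, so there are at most $5b/6$ of them.

We repeat this until the split is integral. The function $b\ln(48T/b)$ is increasing on $(0,3T]$, so the total change in any prefix sum is at most
$$K_0\sqrt{24T}\,\sum_{i\ge0}\sqrt{(5/6)^i\ln\big(16\,(6/5)^i\big)}.$$
The series converges, so this equals $K\sqrt T/2$ for an absolute constant $K$. Using the better of the two procedures gives an error of at most $\Delta/2$. ∎
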